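\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bV}{\mathbb V}
\newcommand{\calX}{\mathcal X}
\newcommand{\calF}{\mathcal F}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\err}{\mathrm{err}_m}

\title{A short proof of the convergence rates for\\ data-driven approximations of Koopman operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Philipp, Schaller, Boshoff, Peitz, N\"uske and Worthmann proved error bounds for extended dynamic mode decomposition (EDMD) with linear and superlinear rates under ergodic sampling and an exponential rate under i.i.d.\ sampling. We give a short, self-contained proof of all three bounds, including their explicit constants. The normal equations reduce the error to one empirical mean. Depending on the case, this mean is controlled by a telescoping sum, an integration over level sets, or a convexity inequality. The proof needs neither operator formulae for the variances of the stochastic estimators nor the adjoint Koopman operator, and it quotes no ergodic rate theorem or exponential concentration inequality. It also removes the assumptions that made the empirical mass matrix invertible.
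\end{abstract}

\section{Introduction}

The Koopman operator \cite{Koop31} describes a nonlinear dynamical system by its linear action on observables. Extended dynamic mode decomposition (EDMD; \cite{WKR15}) estimates the compression of this operator to a finite-dimensional space by least squares. To certify the resulting model, one has to know how many samples are needed for a prescribed accuracy.

Korda and Mezi\'c \cite{KM18} showed that the estimator is consistent. Quantitative results followed in \cite{Mez22} for trajectories of certain deterministic systems, in \cite{ZZ23} for independent samples of ordinary differential equations, and in \cite{NPPSW23} for stochastic differential equations. Philipp et al.\ \cite{PSB} then treated Markov processes on Polish spaces. Their main result consists of three bounds on the probability of a given error after $m$ samples. The order is $m^{-1}$ along a trajectory if $1$ is an isolated simple eigenvalue, up to $m^{-2}$ along a deterministic trajectory under a spectral condition, and $e^{-cm}$ for independent samples and a bounded dictionary. Later analyses concern independent samples \cite{LLLK24,FMBB26} or regularized estimators for uniformly geometrically ergodic chains \cite{KVR26}. To our knowledge, the proof in \cite{PSB} is the only one that covers the three bounds under their original hypotheses.

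This note gives a simpler proof, which differs from that of \cite{PSB} in three respects:
\begin{enumerate}
\item[(1)] We work with the normal equations instead of estimating a difference of inverse matrices. A single random vector then controls both the error and the invertibility of the empirical mass matrix.
\item[(2)] We do not compute the covariances along a trajectory, because their sum telescopes. This removes the variance representation on which \cite{PSB} is built, together with the analysis of the adjoint operator that supports it.
\item[(3)] We replace the two theorems that \cite{PSB} imports from \cite{KP18} and \cite{Pin94} by direct arguments of a few lines.
\end{enumerate}
The techniques themselves are known, and their sources are named in Section~\ref{s:rates}. The contribution is to show that they give the result of \cite{PSB} directly and with no loss in the constants. All references to \cite{PSB} are to its arXiv version; we have not compared the journal version.

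\medskip\noindent\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\|\cdot\|$ also denotes the operator norm. The subspace of functions with mean zero is $L^2_0(\mu)$, and $Qf:=f-\int f\,d\mu$.

\section{EDMD: Setting and sampling schemes}\label{s:setting}

Consider a Markov transition kernel $\rho$ on a Polish space $\calX$ and a probability measure $\mu$ such that, for some $L\ge0$,
\begin{equation}\label{e:L}
\int\rho(x,A)\,d\mu(x)\le L^2\mu(A)\qquad\text{for all Borel sets }A\subset\calX.
\end{equation}
The choice $A=\calX$ shows that $L\ge1$. Let $(x,y)$ be a random pair with law $\mu(dx)\rho(x,dy)$. By \eqref{e:L}, the law of $y$ is at most $L^2\mu$.

\paragraph{The Koopman operator and its estimator.}
For $f\in L^2(\mu)$ we have $\bE|f(y)|^2\le L^2\|f\|^2$. Hence $(Kf)(x):=\bE[f(y)\mid x]$ defines a bounded operator on $L^2(\mu)$ with $\|K\|\le L$, the Koopman operator. Fix real functions $\psi_1,\dots,\psi_N$ that are linearly independent in $L^2(\mu)$, and put $\Psi=(\psi_1,\dots,\psi_N)^\top$. As in \cite{PSB}, we assume that $\vphi:=|\Psi|^2\in L^2(\mu)$. The mass and stiffness matrices are
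\[
C=\bE\big[\Psi(x)\Psi(x)^\top\big]\qquad\text{and}\qquad C_+=\bE\big[\Psi(x)\Psi(y)^\top\big].
\]
The Gram matrix $C$ is invertible, and $K_\bV:=C^{-1}C_+$ represents the compression of $K$ to the span $\bV$ of the $\psi_j$. Given pairs $(x_k,y_k)$, each distributed as $(x,y)$, EDMD computes
\[
\wh C=\frac1m\sum_{k=0}^{m-1}\Psi(x_k)\Psi(x_k)^\top,\qquad
\wh C_+=\frac1m\sum_{k=0}^{m-1}\Psi(x_k)\Psi(y_k)^\top,\qquad
\wh K_m=\wh C^{-1}\wh C_+.
\]
We set $\err:=\|\wh K_m-K_\bV\|_F$ if $\wh C$ is invertible, and $\err:=\infty$ otherwise. Thus a singular $\wh C$ counts as a failure in every bound below.

\paragraph{(S1) Ergodic sampling.}
The measure $\mu$ is invariant, $L=1$, and $(x_k,y_k)=(X_k,X_{k+1})$, where $(X_k)$ is the Markov chain with kernel $\rho$ and $X_0\sim\mu$. Then $K$ maps $L_0^2(\mu)$ into itself, and $K_0$ denotes its restriction to this space. We do not need ergodicity as a separate assumption.

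\paragraph{(S2) I.i.d.\ sampling.}
The pairs $(x_k,y_k)$ are independent.

\section{Overview of the error bounds}\label{s:overview}

The constants in \cite{PSB} contain $\|C_+\|_F^{-1}$, so we assume $C_+\neq0$ throughout. For $\veps>0$ put
\begin{gather*}
a=\|C^{-1}\|_F,\qquad b=\|C_+\|_F,\qquad \sigma=2ab+\veps,\qquad
E_0=\|\vphi\|^2-\|C\|_F^2,\qquad E_+=\langle K\vphi,\vphi\rangle-b^2,\\
B=(Lb^{-2}+a^2)\|\vphi\|^2-2,\qquad
M=8b^{-2}(1+a^2b^2)^2\max\{E_0,E_+\}.
\end{gather*}
Since $\|\Psi(x)\Psi(y)^\top\|_F^2=\vphi(x)\vphi(y)$, we have
\begin{equation}\label{e:E}
E_0=\bE\|\Psi(x)\Psi(x)^\top-C\|_F^2\qquad\text{and}\qquad E_+=\bE\|\Psi(x)\Psi(y)^\top-C_+\|_F^2.
\end{equation}
The conditional expectations, given $x$, of the entries of these two centered matrices form the set
\[
\calF=\{Q(\psi_i\psi_j),\ Q(\psi_i\cdot K\psi_j):1\le i,j\le N\}\subset L_0^2(\mu).
\]
If $K$ is unitary, $\mu_f$ denotes the spectral measure of $f\in L^2(\mu)$. We regard it as a measure on $[-\frac12,\frac12)$, so that
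\begin{equation}\label{e:spec}
\|p(K)f\|^2=\int|p(e^{2\pi it})|^2\,d\mu_f(t)\qquad\text{for every polynomial }p,
\end{equation}
and we write $S_\gamma=[-\gamma,\gamma]$. Finally, let $c(\alpha)$ be $\frac{4-3\alpha}{1-\alpha}$ for $0<\alpha<1$, $3$ for $\alpha=1$, and $\frac3{(\alpha-1)(2-\alpha)}$ for $1<\alpha<2$.

The three parts of the next theorem are Theorems 4.2, 4.5 and 4.8 of \cite{PSB}, stated without their invertibility assumptions. Part (b) has the extended range of exponents from the appendix of that paper.

\begin{thm}\label{t:main}
Let $m\ge1$ and $\veps>0$.
\begin{enumerate}
\item[\rm(a)] In case {\bf(S1)}, let $1$ be an isolated simple eigenvalue of $K$, that is, let $I-K_0$ be boundedly invertible. With $R=\|(I-K_0)^{-1}\|$,
\[
\bP(\err>\veps)\le\frac{(1+4R)\,\sigma^2B}{m\veps^2}.
\]
\item[\rm(b)] In case {\bf(S1)}, let $K$ be unitary, and let $\alpha\in(0,2)$, $\kappa\ge0$ and $\theta\in(0,\frac12)$ satisfy
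\begin{equation}\label{e:thin}
\mu_f(S_\gamma)\le\kappa\,\mu_f(S_\theta)\,\gamma^\alpha\qquad\text{for all }f\in\calF,\ \gamma\in(0,\theta].
\end{equation}
Then, for $\veps<2$,
\[
\bP(\err>\veps)\le\max\Big\{\frac2{1-\cos\theta},\,\kappa c(\alpha)\Big\}\frac{M}{m^\alpha\veps^2}.
\]
If $\kappa=0$, the right-hand side can be replaced by $M/((1-\cos\theta)m^2\veps^2)$.
\item[\rm(c)] In case {\bf(S2)}, $\bP(\err>\veps)\le\sigma^2B/(m\veps^2)$. If $\vphi\in L^\infty(\mu)$ and $\tau=\sigma\|\vphi\|_\infty$, then also
\[
\bP(\err>\veps)\le2\exp\Big(-\frac{m\veps^2b^2}{2\tau^2(1+L)^2}\Big)+2\exp\Big(-\frac{m\veps^2}{8\tau^2a^2}\Big).
\]
\end{enumerate}
\end{thm}

Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{7.4cm}p{4.7cm}@{}}
\toprule
Step & Proof in \cite{PSB} & Present proof\\
\midrule
Reduction & Two invertibility lemmas, a bound on $C^{-1}-\wh C^{-1}$, and a union bound & The normal equations\\[3pt]
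Part (a) & Exact variances, a duality lemma and a Jensen inequality for $K^*$, and a bound on a polynomial in $K_0$ & One telescoping sum\\[3pt]
Part (b) & Conversion of the exact variances to Fej\'er sums, and a rate theorem from \cite{KP18} & One integral over level sets\\[3pt]
Part (c) & The Hilbert space inequality of \cite{Pin94}, applied twice & Convexity of $\cosh\sqrt t$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\begin{rem}
The informal summary in \cite[Section 3]{PSB} suppresses the dependence of the constants on large $\veps$. The theorems there keep it, and it cannot be dropped. For example, take the stationary chain $X_{k+1}=X_k/2+\zeta_k$ with i.i.d.\ standard Gaussian noise, $\Psi(x)=x$ and $m=1$. The error is $|\zeta_0/X_0|$, whose tail is of order $1/\veps$.
\end{rem}

\section{Convergence rates from a single empirical mean}\label{s:rates}

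The proof has two steps. We first bound the error in terms of an empirical mean, and then estimate that mean in each of the three cases. This section states the intermediate results, and Appendix~\ref{a:proofs} proves them.

Collect the entries of both sample matrices in one vector of $\R^{2N^2}$,
\[
W_k=\big(a\,\Psi(x_k)\Psi(x_k)^\top,\ b^{-1}\Psi(x_k)\Psi(y_k)^\top\big),
\]
and put
\begin{equation}\label{e:Delta}
\Delta:=\Big|\frac1m\sum_{k=0}^{m-1}(W_k-\bE W_k)\Big|=\Big(a^2\|\wh C-C\|_F^2+b^{-2}\|\wh C_+-C_+\|_F^2\Big)^{1/2}.
\end{equation}
By \eqref{e:E}, a single sample has variance $V:=\bE|W_0-\bE W_0|^2=a^2E_0+b^{-2}E_+$.

\begin{lem}\label{l:red}
If $\Delta\le\veps/\sigma$, then $\wh C$ is invertible and $\err\le\veps$. Consequently,
\begin{equation}\label{e:red}
\bP(\err>\veps)\le\bP(\Delta>\veps/\sigma)\le\frac{\sigma^2}{\veps^2}\,\bE\Delta^2.
\end{equation}
\end{lem}

The threshold $\veps/\sigma$ and the weights in $W_k$ come from \cite[Lemma C.5]{PSB}. The proof is the textbook perturbation argument for linear systems; see \cite[Chapter 7]{Hig02}.

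\begin{rem}
To make $\wh C$ invertible in case {\bf(S1)}, \cite{PSB} assumes that $\rho(x,\Psi^{-1}(H))=0$ whenever $H\subset\R^N$ is a linear hyperplane containing $\Psi(x)$. For a deterministic map $T$ and $N\ge3$ this always fails, since $\Psi(x)$ and $\Psi(Tx)$ lie in a common hyperplane. Lemma~\ref{l:red} makes any such assumption unnecessary. For independent samples, singular empirical mass matrices were already allowed in \cite{LLLK24}.
\end{rem}

\paragraph{Case (S1): Stochastic systems. Linear rate.}
The hypothesis of Theorem~\ref{t:main}(a) lets us solve the Poisson equation $h-Kh=u$ in $L_0^2(\mu)$. Seen from the past, each centered sample then equals an increment $h(X_k)-h(X_{k+1})$, and the covariances telescope.

\begin{prop}\label{p:lin}
Under the hypotheses of Theorem~\ref{t:main}{\rm(a)}, $\ \bE\Delta^2\le(1+4R)V/m$.
\end{prop}

Decompositions of this kind go back to Gordin \cite{Gor69}, and they are used for Koopman learning in \cite{KVR26}. The closest argument is Chatterjee's variance bound for functions of one state of a finite chain \cite[Theorem 1.2]{Cha23}, which Xu \cite{Xu26} extended to general state spaces. We apply the same telescoping to functions of a transition $(X_k,X_{k+1})$.

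\paragraph{Case (S1): Deterministic systems. Superlinear rate.}
Here each coordinate of the mean in \eqref{e:Delta} is an ergodic average of a function in $\calF$, up to a constant factor. One computation covers all exponents as well as the case $\kappa=0$.

\begin{prop}\label{p:sup}
Under the hypotheses of Theorem~\ref{t:main}{\rm(b)},
\[
\bE\Delta^2\le\max\Big\{\frac1{(2m\theta)^2},\ \frac{2\kappa}{(2-\alpha)(2m)^\alpha}\Big\}\,V.
\]
\end{prop}

The link between spectral mass near zero and rates in the mean ergodic theorem is classical \cite{Kac96,KP18}; see also \cite{ACOS22}. As in \cite{PSB}, we split the spectrum at $S_\theta$. The inner part is then handled by the standard layer-cake formula. Unlike $c(\alpha)$, the resulting constant stays bounded near $\alpha=1$.

\paragraph{Case (S2): I.i.d.\ sampling. Exponential rate.}

\begin{prop}\label{p:iid}
In case {\bf(S2)}, $\bE\Delta^2=V/m$. If $\vphi\in L^\infty(\mu)$, then
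\[
\bP(\Delta>\eta)\le2\exp\Big(-\frac{m\eta^2}{2(a^2+b^{-2})\|\vphi\|_\infty^2}\Big)\qquad\text{for all }\eta>0.
\]
\end{prop}

This is a vector form of Hoeffding's inequality, and we claim no novelty for it. The proof combines the hyperbolic cosine used by Pinelis \cite{Pin94} with Hoeffding's reduction to two-point distributions \cite{Hoe63}. The bound does not depend on $L$.

\section{Conclusion}

The three EDMD error bounds of \cite{PSB} follow from one deterministic lemma and three short estimates of the same empirical mean. No assumption on the invertibility of $\wh C$ is needed. Inserting Propositions~\ref{p:sup} and~\ref{p:iid} directly into \eqref{e:red} also improves the constants in the superlinear and exponential bounds. The exact variance representations of \cite{PSB} remain of independent interest, and Appendix~\ref{a:var} recovers them briefly.

\appendix

\section{Proofs of the error bounds}\label{a:proofs}

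\subsection{Proof of Lemma \ref{l:red}}

Let $\Delta\le\eta:=\veps/\sigma<1$. If $\wh Cv=0$, then $|v|=|C^{-1}(C-\wh C)v|\le\eta|v|$, so $v=0$. Thus $\wh C$ is invertible. The normal equations $\wh C\wh K_m=\wh C_+$ give
\[
\wh K_m-K_\bV=C^{-1}(\wh C_+-C_+)-C^{-1}(\wh C-C)\wh K_m.
\]
Since $\|\wh K_m\|_F\le ab+\err$, taking norms yields $\err\le\eta ab+\eta(ab+\err)$. Hence $\err\le2ab\eta/(1-\eta)=\veps$. The last step in \eqref{e:red} is Markov's inequality.\qed

\subsection{Proof of Proposition \ref{p:lin}}\label{a:lin}

Fix a coordinate of $\R^{2N^2}$, and let $\xi_k$ be that coordinate of $W_k-\bE W_k$. Define $u\in L_0^2(\mu)$ by $u(X_0)=\bE[\xi_0\mid X_0]$, and let $h=(I-K_0)^{-1}u$. Then $\|h\|\le R\|u\|\le R(\bE\xi_0^2)^{1/2}$. By the Markov property,
\[
\bE[\xi_k\mid X_0,\dots,X_k]=u(X_k)=\bE[h(X_k)-h(X_{k+1})\mid X_0,\dots,X_k].
\]
For $j<k$, the variable $\xi_j$ is a function of $X_0,\dots,X_k$, so $\bE[\xi_j\xi_k]=\bE[\xi_j(h(X_k)-h(X_{k+1}))]$. The sum over $k=j+1,\dots,m-1$ telescopes. Since every $X_k$ has law $\mu$, the Cauchy--Schwarz inequality gives
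\[
\bE\Big(\sum_{k=0}^{m-1}\xi_k\Big)^2=\sum_{j=0}^{m-1}\bE\Big[\xi_j\big(\xi_j+2h(X_{j+1})-2h(X_m)\big)\Big]\le m(1+4R)\,\bE\xi_0^2.
\]
Sum over the coordinates and divide by $m^2$.\qed

\subsection{Proof of Proposition \ref{p:sup}}

For $g\in L^2(\mu)$ we have $\bE|g(X_{k+1})-(Kg)(X_k)|^2=\|g\|^2-\|Kg\|^2=0$, so $g(X_{k+1})=(Kg)(X_k)$ almost surely. Up to its factor $a$ or $b^{-1}$, each coordinate of $W_k-\bE W_k$ therefore equals $f(X_k)=(K^kf)(X_0)$ for some $f\in\calF$. By \eqref{e:spec},
\begin{equation}\label{e:avg}
\bE\Big|\frac1m\sum_{k=0}^{m-1}f(X_k)\Big|^2=\Big\|\frac1m\sum_{k=0}^{m-1}K^kf\Big\|^2=\int w\,d\mu_f,
\qquad w(t):=\Big|\frac1m\sum_{k=0}^{m-1}e^{2\pi ikt}\Big|^2.
\end{equation}
Clearly $w\le1$. Summing the geometric series and using $|\sin\pi t|\ge2|t|$ for $|t|\le\frac12$, we also get $w(t)\le(2mt)^{-2}$. In particular, $w\le(2m\theta)^{-2}$ outside $S_\theta$. For $s>0$, the set $S_\theta\cap\{w>s\}$ lies in $S_\gamma$ with $\gamma=\min\{\theta,(2m\sqrt s)^{-1}\}$. So \eqref{e:thin} gives
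\[
\int_{S_\theta}w\,d\mu_f=\int_0^1\mu_f(S_\theta\cap\{w>s\})\,ds
\le\kappa\,\mu_f(S_\theta)\int_0^1\frac{ds}{(2m\sqrt s)^\alpha}
=\frac{2\kappa\,\mu_f(S_\theta)}{(2-\alpha)(2m)^\alpha}.
\]
Hence $\int w\,d\mu_f$ is at most the maximum in the proposition times the total mass of $\mu_f$, which is $\|f\|^2=\bE f(X_0)^2$. Sum over the coordinates, with their weights $a^2$ and $b^{-2}$.\qed

\subsection{Proof of Proposition \ref{p:iid}}

Independence gives $\bE\Delta^2=V/m$. For the tail bound, let $W$ be a random vector with $|W|\le s$, where $s>0$. We claim that, for every fixed vector $z$,
\begin{equation}\label{e:cosh}
\bE\cosh|z+W-\bE W|\le e^{s^2/2}\cosh|z|.
\end{equation}
Write $z-\bE W=r\omega$ with $r\ge0$ and $|\omega|=1$. Put $U=\omega^\top W/s\in[-1,1]$ and $\beta=\bE U$. Then
\[
|r\omega+W|^2\le r^2+2rsU+s^2=\tfrac{1+U}2(r+s)^2+\tfrac{1-U}2(r-s)^2.
\]
The function $\cosh\sqrt t=\sum_{n\ge0}t^n/(2n)!$ is increasing and convex on $[0,\infty)$. With $\ell(t)=\log(\cosh t+\beta\sinh t)$, it follows that
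\[
\bE\cosh|r\omega+W|\le\tfrac{1+\beta}2\cosh(r+s)+\tfrac{1-\beta}2\cosh(r-s)=\tfrac12\big(e^{r+\ell(s)}+e^{-r+\ell(-s)}\big).
\]
We have $\ell(0)=0$, $\ell'(0)=\beta$ and $\ell''=1-(\ell')^2\le1$, so $\ell(t)\le\beta t+t^2/2$. The right-hand side above is therefore at most $e^{s^2/2}\cosh(r+\beta s)$. As $r+\beta s=\omega^\top z$, this proves \eqref{e:cosh}.

By \eqref{e:L}, the law of $y_k$ is absolutely continuous with respect to $\mu$. So, almost surely,
\[
|W_k|^2=a^2\vphi(x_k)^2+b^{-2}\vphi(x_k)\vphi(y_k)\le(a^2+b^{-2})\|\vphi\|_\infty^2=:d^2.
\]
For $\lambda>0$, apply \eqref{e:cosh} in turn to each of the $m$ independent vectors $\lambda W_k$. This gives $\bE\cosh(\lambda m\Delta)\le e^{m\lambda^2d^2/2}$. By Markov's inequality, $\bP(\Delta>\eta)\le2e^{-\lambda m\eta+m\lambda^2d^2/2}$. Choose $\lambda=\eta/d^2$.\qed

\subsection{Proof of Theorem \ref{t:main}}

It remains to compare constants. We have $\langle K\vphi,\vphi\rangle\le L\|\vphi\|^2$ and $a\|C\|_F\ge1$. Also, $V\le b^{-2}(1+a^2b^2)\max\{E_0,E_+\}$, and $\sigma^2\le8(1+a^2b^2)$ if $\veps<2$. Therefore
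\[
V\le B,\qquad\text{and}\qquad\sigma^2V\le M\quad\text{if }\veps<2.
\]

(a) Insert Proposition~\ref{p:lin} into \eqref{e:red} and use $V\le B$.

(b) Insert Proposition~\ref{p:sup} into \eqref{e:red} and use $\sigma^2V\le M$. Both claims follow from $1-\cos\theta\le4\theta^2$, $m^{-2}\le m^{-\alpha}$ and $2/(2-\alpha)\le c(\alpha)$. For the last inequality, note that $c(\alpha)\ge3$ if $\alpha\le1$, and $c(\alpha)\ge3/(2-\alpha)$ if $\alpha>1$.

(c) The first bound follows from \eqref{e:red} and $\bE\Delta^2=V/m\le B/m$. For the second, \eqref{e:red} and Proposition~\ref{p:iid} give
\[
\bP(\err>\veps)\le2\exp\Big(-\frac{m\veps^2}{2\tau^2(a^2+b^{-2})}\Big).
\]
Since $L\ge1$, we have $2(a^2+b^{-2})\le\max\{2(1+L)^2b^{-2},\,8a^2\}$. So this bound is at most the larger of the two terms in (c).\qed

\section{The exact variance representations}\label{a:var}

This appendix is not used in the proof of Theorem~\ref{t:main}. The representation for unitary $K$ \cite[Theorem 4.4]{PSB} is the first equality in \eqref{e:avg}, summed over the matrix entries. The general one \cite[Theorem 4.1]{PSB} is the following.

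\begin{prop}
In case {\bf(S1)}, with $p_m(z)=2\sum_{k=1}^{m-1}(1-\frac km)z^{k-1}$,
\begin{align*}
m\,\bE\|\wh C_+-C_+\|_F^2&=E_++\sum_{i,j=1}^N\big\langle p_m(K_0)Q(\psi_i\cdot K\psi_j),\,Q(\psi_j\cdot K^*\psi_i)\big\rangle,\\
m\,\bE\|\wh C-C\|_F^2&=E_0+\sum_{i,j=1}^N\big\langle K_0p_m(K_0)Q(\psi_i\psi_j),\,Q(\psi_i\psi_j)\big\rangle.
\end{align*}
\end{prop}

\begin{proof}
Let $\xi_k$ be the centered $(i,j)$ entry of $\Psi(X_k)\Psi(X_{k+1})^\top$ or of $\Psi(X_k)\Psi(X_k)^\top$. Define $u,v\in L_0^2(\mu)$ by $u(X_0)=\bE[\xi_0\mid X_0]$ and $v(X_1)=\bE[\xi_0\mid X_1]$. For $k\ge1$, the Markov property gives
\[
\bE[\xi_0\xi_k]=\bE\big[\xi_0\,(K_0^{k-1}u)(X_1)\big]=\langle K_0^{k-1}u,v\rangle.
\]
By stationarity, $\frac1m\bE\big(\sum_{k=0}^{m-1}\xi_k\big)^2=\bE\xi_0^2+\langle p_m(K_0)u,v\rangle$.

Since $\bE[f(X_0)g(X_1)]=\langle f,Kg\rangle$ for all real $f,g\in L^2(\mu)$, we have $\bE[f(X_0)\mid X_1]=(K^*f)(X_1)$. For the first matrix, this gives $u=Q(\psi_i\cdot K\psi_j)$ and $v=Q(\psi_j\cdot K^*\psi_i)$. For the second, $u=Q(\psi_i\psi_j)$ and $v=K^*u$. Sum over $i,j$ and use \eqref{e:E}.
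\end{proof}

\end{document}
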